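# Hierarchical Mixtures-of-Experts for Exponential Family Regression Models with Many Predictors: Dimension-Free Approximation and Consistency Results

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a hierarchical mixture of $m$ experts can achieve when the number $s$ of predictors is too large for the classical Kullback-Leibler rate $O(m^{-4/s})$ to say anything. The targets are those of Jiang and Tanner: exponential family regressions whose regression function has sup norms of derivatives up to order two summing to at most one. For independent predictors, we show that a binary network attains divergence $O(m^{-4/s}/\min\{s,\log m\}^2)$, with a constant free of $s$. Once $s$ exceeds a multiple of $\log m$, the worst-case divergence of binary networks is exactly of order $(\log m)^{-2}$ for every non-binary response. In the same range, hard gates give exactly $(\log m)^{-1}$, and approximating only the mean by unrestricted linear experts gives exactly $(\log m)^{-4}$. From $n$ observations, maximum likelihood estimates the mean at rate $(\log n)^{-2}$, even when $s$ is as large as $e^{\sqrt n}$. Binary networks with bounded experts cannot improve this exponent, although the minimax rate for normal regression is $(\log n)^{-4}$.

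## 1 Introduction

The mixtures-of-experts model of Jacobs, Jordan, Nowlan and Hinton (1991) combines simple regressions with weights that depend on the predictor. Its hierarchical version (HME), due to Jordan and Jacobs (1994), generates the weights from a tree of logistic gates. Jiang and Tanner (1998, 1999) showed that $m$ generalized linear experts approximate a smooth exponential family regression on $[0,1]^s$ within $c^*m^{-4/s}$ in Kullback-Leibler (KL) divergence. They deduced that maximum likelihood is consistent.

Their proof cuts every coordinate into short intervals, and it leaves the dependence of $c^*$ on $s$ unspecified. The factor $m^{-4/s}$ stays above $1/16$ until $m$ reaches $2^s$. With fifty predictors, the bound gives no decay over any feasible range of $m$.

This looks like the usual curse of dimensionality. However, their Sobolev ball bounds the *sum* of the sup norms of the derivatives, so all predictors and all pairs of predictors share one budget. Does an HME approximate this ball at a rate that does not involve $s$, and if so, at what rate?

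It does when the predictors are independent. For a binary tree, a uniform predictor and $s\ge C\log m$, the worst-case errors have the following exact orders.

| Gates | Error measured | Order |
|---|---|---|
| hard | KL divergence | $(\log m)^{-1}$ |
| logistic | KL divergence, non-binary response | $(\log m)^{-2}$ |
| logistic | squared error of the mean, unrestricted linear experts | $(\log m)^{-4}$ |

The classical theory gives the same bound $m^{-4/s}$ for all three problems. In high dimension they separate. In particular, arguments that use logistic gates to imitate a partition cannot reach the correct rate for binary trees.

Zeevi, Meir and Maiorov (1998), Norets (2010), Mendes and Jiang (2012) and He et al. (2026) give further approximation bounds for mixtures of experts, with exponents that deteriorate with the dimension. The closest dimension-free results come from other areas.

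- Friedgut (1998) and Austin (2016) show that functions with summable influences are close to functions of few coordinates. The upper bound in the first row of the table is an elementary instance of this principle.
- Klusowski and Tian (2024) and Cattaneo, Chandak and Klusowski (2024) obtain errors inversely proportional to the depth for trees fitted to additive and ridge expansions.
- Kühn, Mayer and Ullrich (2016) find logarithmic preasymptotic rates for linear approximation in Hilbert Sobolev spaces. These resemble the third row, but they do not decay until the number of terms exceeds the dimension.

We know of no earlier determination of the second or third row. That averaging random trees reduces bias is familiar in fixed dimension [Arlot and Genuer (2014)].

The second row presents two difficulties. (i) A mixture that reproduces the mean still inflates the variance of the response. We therefore need a random tree of depth $k$ whose output has both bias and variance of order $1/k$, in the presence of interactions of every order. We build it by randomized multilevel sampling, in the spirit of Rhee and Glynn (2015), and then fix the randomness as in Maurey's method [see Barron (1993)]. (ii) The lower bound must cover oblique gates with arbitrary coefficients. We obtain it by integrating by parts along the directions that a path through the tree does not see.

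## 2 Notation and Definitions

### 2.1 The Family of Target Functions

The predictor has law $\kappa$ on $\Omega=[0,1]^s$. Given $x$, the response has density $\varphi(x,y)=\pi(h(x),y)$ with respect to a measure $\lambda$, where $\pi$ is a fixed one-parameter family. The function $h$ lies in

$$W_2^\infty=\Big\{h\in C^2(\Omega):\ \sum_{|\mathbf k|\le2}\|D^{\mathbf k}h\|_\infty\le1\Big\}.$$

We write $E_u$ for expectation under $\pi(u,\cdot)$ and $\psi(u)=E_uY$ for the inverse link. Norms $\|\cdot\|_p$ of functions on $\Omega$ are taken with respect to $\kappa$.

### 2.2 The Family of HME Networks

A *structure* is a product $\Lambda=A_1\times\dots\times A_\ell$ of finite sets with $|A_q|\ge2$. It describes a tree with $\ell$ layers. Put

$$m=\prod_q|A_q|,\qquad r=\sum_q(|A_q|-1),$$

so that $\log_2m\le r<m$. The *binary* structure is $\{1,2\}^\ell$, for which $m=2^\ell$ and $r=\ell$.

Each internal node assigns an affine score to each of its children. A *logistic* gate selects a child with probability proportional to the exponential of its score. A *hard* gate selects the first child of largest score. Let $g_J(x)$ be the probability of reaching the leaf $J$. With affine experts $h_J(x)=\alpha_J+\beta_J^Tx$, the network has density and mean

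$$f(x,y)=\sum_Jg_J(x)\,\pi(h_J(x),y),\qquad \mu_f=\sum_Jg_J\,\psi(h_J).$$

Parameters are unrestricted unless we say otherwise. We call the experts *bounded* if $|h_J|\le3$ on $\Omega$ for all $J$.

### 2.3 Method of Fitting

The data are $n$ independent predictor-response pairs. Let $\ell_n=\lfloor\frac14\log_2n\rfloor$ and $m_n=2^{\ell_n}$. Let $\mathcal F_n(B)$ be the finite set of binary networks with $\ell_n$ layers in which

- each gate is a fair coin or a hard split $x_i\le t$, with $t\in m_n^{-1}\mathbb Z\cap[0,1]$;
- each expert is a constant in $n^{-1}\mathbb Z\cap[-B,B]$.

These networks are limits of logistic networks. The estimator $\hat\mu_{\rm ML}$ is the mean of a likelihood maximizer over $\mathcal F_n(2)$. The estimator $\hat\mu_{\rm LS}$ is a least-squares choice among the functions $\sum g_Jh_J$ from $\mathcal F_n(m_n)$, each truncated to $[-1,1]$. For any estimator, $\mathrm{MSE}=E\|\hat\mu-\psi(h)\|_2^2$.

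### 2.4 Technical Definitions

Write $\mathrm{KL}(f,\varphi)=\int\varphi\log(\varphi/f)\,d\kappa\,d\lambda$.

**Definition 1** *(Worst-Case Errors).* For a structure $\Lambda$, let

$$\mathcal E_{\rm hard}=\sup_{h}\inf_{\rm hard}\mathrm{KL}(f,\varphi),\qquad \mathcal E_{\rm soft}=\sup_{h}\inf_{\rm logistic}\mathrm{KL}(f,\varphi),$$

$$\mathcal E_{\rm mean}=\sup_h\inf_{\rm logistic}\Big\|\sum_Jg_Jh_J-h\Big\|_2^2.$$

The suprema are over $W_2^\infty$, and the infima are over networks of structure $\Lambda$ with the indicated gates. The last quantity is the error of the mean under the identity link.

Throughout, $c,C,C_0,m_0$ are positive constants depending at most on $\pi$. They never depend on $s$, $\kappa$, $\Lambda$ or $h$.

## 3 Results and Conditions

We state the conditions and results here and prove them in the Appendix. Condition 1 is assumed throughout.

**Condition 1** *(Exponential Family).* $\pi(u,y)=\exp\{\vartheta(u)y-\Psi(u)\}$, where $\lambda$ is not a point mass, $\vartheta\in C^2(\mathbb R)$, $\vartheta'>0$, and every $\vartheta(u)$ is interior to the natural parameter space.

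**Condition 2** *(Independent Predictors).* $\kappa$ is a product of absolutely continuous laws on $[0,1]$.

**Condition 3** *(Non-Binary Response).* The support of $\lambda$ contains at least three points.

The first theorem holds for all $m$ and $s$. It shows in particular that the constant $c^*$ of Jiang and Tanner can be taken of order $s^{-2}$ once $m\ge2^s$.

**Theorem 1** *(Approximation Rates). Assume Condition 2. For the binary structure with $m=2^\ell$ experts, put $K=\min\{s,\ell\}$. Then*

$$\mathcal E_{\rm hard}\le\frac{C\,m^{-4/s}}{K},\qquad \mathcal E_{\rm soft}\le\frac{C\,m^{-4/s}}{K^2},\qquad \mathcal E_{\rm mean}\le\frac{C\,m^{-4/s}}{K^4}.$$

*The first two bounds are achieved with bounded experts.*

The next theorem gives lower bounds for every structure.

**Theorem 2** *(Lower Bounds). Let $\kappa$ be uniform and $m\ge m_0$.*

*(a) If $s\ge8r$, then $\mathcal E_{\rm hard}\ge c/r$.*

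*(b) If $s\ge8r$ and Condition 3 holds, then $\mathcal E_{\rm soft}\ge c/r^2$.*

*(c) If $s\ge C_0\log m$, then $\mathcal E_{\rm mean}\ge c/(\log m)^4$.*

For $s\ge\ell$ we have $K=\ell$, which gives the table in the Introduction.

**Corollary 1** *(Exact Rates). For the binary structure, uniform $\kappa$, $m\ge m_0$ and $s\ge C_0\log m$,*

$$\mathcal E_{\rm hard}\asymp(\log m)^{-1},\qquad\mathcal E_{\rm soft}\asymp(\log m)^{-2},\qquad\mathcal E_{\rm mean}\asymp(\log m)^{-4},$$

*where the middle statement assumes Condition 3.*

Theorem 2(b) is proved through overdispersion. The following theorem shows that the exponent 2 has a second cause, which also applies to binary responses, to much wider gates, and to the mean.

**Theorem 3** *(Binary Responses, Wide Gates and Bounded Experts). Let $\kappa$ be uniform, $m\ge m_0$ and $s\ge C_0\log m$. There is $h\in W_2^\infty$ such that every logistic network of structure $\Lambda$ satisfies*

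$$\mathrm{KL}(f,\varphi)\ge\frac{c}{(\log m)^2(\log r)^2(\log\log m)^5}.$$

*If the experts are bounded, the same lower bound holds for $\|\mu_f-\psi(h)\|_2^2$.*

The last theorem gives consistency uniformly in the dimension.

**Theorem 4** *(Estimation). Let $\kappa$ be uniform, $n$ sufficiently large, and $C_0\log n\le s\le e^{\sqrt n}$. All MSEs below are maximized over $h\in W_2^\infty$.*

*(a) $\hat\mu_{\rm ML}$ has MSE at most $C(\log n)^{-2}$. Any estimator whose value is the mean of a binary network with at most $n$ bounded experts has MSE at least $c(\log n)^{-2}(\log\log n)^{-7}$.*

*(b) Every estimator has MSE at least $c(\log n)^{-4}$. For normal responses with unit variance and identity link, $\hat\mu_{\rm LS}$ has MSE at most $C(\log n)^{-4}$.*

We end the section with three remarks.

(i) Condition 1 covers Bernoulli, binomial, Poisson, normal and gamma regression with known dispersion. No truncation of the response is needed.

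(ii) Condition 2 can be relaxed to $\kappa\le D\kappa'$, with $\kappa'$ a product law, at the price of a factor $D$ in Theorem 1. It cannot be dropped. Section A.4 gives an absolutely continuous $\kappa$ for which $\mathcal E_{\rm mean}\ge c$ whenever $m_0\le m\le e^{cs}$.

(iii) The bounds of Theorem 1 are also attained by structures with two layers. Our networks use only fair coins and hard splits, and the coins can be tossed first, in one layer. The hard splits are then a limit of a single logistic gate. To see this, give each leaf the score $\sum_q\Gamma^{\ell+1-q}S_q(x)$, where $S_q$ is its score in layer $q$, and let $\Gamma\to\infty$.

## 4 Conclusions

With independent predictors, HME networks approximate the Sobolev ball of Jiang and Tanner at rates free of the dimension. For binary trees the exact exponents of $\log m$ are 1 for hard gates, 2 for mixture densities and 4 for unrestricted means. The compactness usually imposed on the experts has a real cost: under it, binary networks estimate at essentially the square root of the minimax MSE.

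Three questions remain open. (i) For gates with very many outputs, we do not determine the exponent of $\mathcal E_{\rm soft}$. Theorem 3 rules out exponents above 2 when $\log r=(\log m)^{o(1)}$, but the best exponent over all structures is only shown to lie between 2 and 4. (ii) For Bernoulli responses, our bounds for binary trees differ by a factor $(\log\log m)^7$. (iii) We do not claim that Theorem 1 is sharp when $s$ is much smaller than $\log m$.

## Appendix: Proofs

### A.1 Three Approximation Lemmas

Assume Condition 2. For $w\in C^2(\Omega)$, put $a_{ii}=\|\partial_iw\|_\infty$, and $a_{ij}=\|\partial_i\partial_jw\|_\infty$ for $i\ne j$. Let $\mathcal W$ be the class with $\|w\|_\infty\le1$ and $\sum_{i,j}a_{ij}\le4$. It contains $W_2^\infty$. Fix $w\in\mathcal W$ and an integer $k\ge1$.

Apply to each coordinate its distribution function and expand the result in base two. This produces independent fair signs $\epsilon_v$, indexed by *digits* $v=(i,b)$, where $i$ is the coordinate and $b\ge1$ is the binary place. Write $|v|=b$.

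The sign $\epsilon_v$ can be read by $|v|$ successive hard splits on $x_i$. Hence a function of a set $N$ of digits can be computed with

$$L(N)=\sum_{v\in N}|v|$$

layers. We call $L(N)$ its *cost*.

Let $P_N$ be conditional expectation given the digits in $N$. Let $D_vF$ be $F$ minus its average over $\epsilon_v$. These operators commute and contract $L_4$.

Flipping $(i,b)$ keeps $x_i$ inside one of $2^{b-1}$ equally likely intervals, whose lengths sum to at most one. So the displacement has fourth moment at most $2^{1-b}$. For $v=(i,b)$ and $v'=(j,b')$, this gives $\|D_vw\|_4\le a_{ii}2^{-b/4}$. If $i\ne j$, it also gives $\|D_vD_{v'}w\|_4\le a_{ij}2^{-(b+b')/4}$. If $i=j$, we use the smaller of the two first-difference bounds. In all cases, including $v=v'$,

$$\|D_vD_{v'}w\|_4\le\omega_{vv'}:=a_{ij}2^{-(b+b')/8}.\tag{1}$$

With $\rho_v=2^{-b/8}\sum_ja_{ij}$, we have

$$\|D_vw\|_4\le\rho_v,\qquad\sum_{v'}|v'|\,\omega_{vv'}\le C\rho_v,\qquad\sum_v|v|\,\rho_v\le C.\tag{2}$$

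Martingale differences satisfy $\|\sum M_j\|_4^2\le C\sum\|M_j\|_4^2$, by the square function inequality of Burkholder (1966) and Minkowski's inequality. Revealing digits one at a time therefore gives, for $N\subset N'$,

$$\|P_{N'}F-P_NF\|_4^2\le C\sum_{v\in N'\setminus N}\|D_vF\|_4^2.\tag{3}$$

**Lemma 1.** *Let $H=\{v:\rho_v>1/k\}$ and $w_0=P_Hw$. Then $w_0$ has cost at most $Ck$, and $\|w-w_0\|_4^2\le C/k$.*

*Proof.* By (2), $L(H)\le k\sum|v|\rho_v\le Ck$ and $\sum_{v\notin H}\rho_v^2\le C/k$. Apply (3). ∎

In the next lemma, $\mathbb E$ averages over auxiliary randomness with $x$ fixed.

**Lemma 2.** *There is a random function $Z$, always of cost at most $Ck$, with*

$$\|\mathbb EZ-w\|_4\le C/k,\qquad\|\mathbb E(Z-w)^2\|_2\le C/k.$$

*Proof.* Enumerate the digits with $H$ first, and write $w=w_0+\sum_{v\notin H}M_v$ as a sum of martingale differences. Each $M_v$ is a conditional expectation of $D_vw$. Thus $\|M_v\|_4\le\rho_v$ and $\|D_{v'}M_v\|_4\le\omega_{vv'}$. Digits with $\rho_v=0$ are ignored.

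*Decomposition.* For $t\ge0$, let

$$N_{v,t}=\{v\}\cup\{v':\omega_{vv'}>2^{-t}\rho_v\},\qquad L_{v,t}=L(N_{v,t}).$$

By (2),

$$L_{v,t}\le|v|+C2^t,\qquad\sum_{t\ge0}2^{-t}L_{v,t}\le2|v|+2\sum_{v'}|v'|\frac{\omega_{vv'}}{\rho_v}\le C|v|.\tag{4}$$

Put $M_{v,t}=P_{H\cup N_{v,t}}M_v$, $M_{v,-1}=0$ and $\Delta_{v,t}=M_{v,t}-M_{v,t-1}$. A digit outside $N_{v,t}$ has $\omega_{vv'}\le2^{-t}\rho_v$. So (2) and (3) give

$$\|\Delta_{v,t}\|_4^2\le C4^{-t}\rho_v^2L_{v,t},\qquad\|M_v-M_{v,t}\|_4^2\le C2^{-t}\rho_v^2.\tag{5}$$

Keep the finitely many pairs $\tau=(v,t)$ with $v\notin H$, $|v|\le k$ and $t\le T=\lceil\log_2k\rceil$. Put $\bar Z=w_0+\sum_\tau\Delta_\tau$.

The function $M_{v,T}$ depends only on digits up to $v$ and is centered in $\epsilon_v$. Hence $w-\bar Z$ is again a sum of martingale differences, and

$$\|w-\bar Z\|_4^2\le\frac Ck\sum_{v\notin H}\rho_v^2+C\sum_{v\notin H,\ |v|>k}\rho_v^2\le\frac C{k^2}\sum_v|v|\rho_v\le\frac C{k^2}.$$

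*Sampling.* Let $p_\tau=\frac12k\rho_v2^{-t}$, which is at most $\frac12$ because $v\notin H$. By (2), (4) and (5),

$$\max_\tau L_\tau\le Ck,\qquad\sum_\tau p_\tau L_\tau\le Ck,\qquad\sum_\tau\frac{\|\Delta_\tau\|_4^2}{p_\tau}\le\frac Ck.\tag{6}$$

Sort the pairs by decreasing $L_\tau$. Cut the list into consecutive groups whose $p_\tau$ sum to between $\frac12$ and 1, allowing a smaller sum in the last group. Independently in each group, select at most one pair, taking $\tau$ with probability $p_\tau$. Set

$$Z=w_0+\sum_{\tau\ \rm selected}\Delta_\tau/p_\tau.$$

In any group after the first, every $L_\tau$ is at most twice the sum of $p_{\tau'}L_{\tau'}$ over the preceding group. So $Z$ costs at most $L(H)+\max L_\tau+2\sum p_\tau L_\tau\le Ck$.

Finally, $\mathbb EZ=\bar Z$. At each $x$, the variance of $Z$ is at most $\sum\Delta_\tau^2/p_\tau$. By (6), this function has $L_2$ norm at most $C/k$. Adding $(\bar Z-w)^2$ completes the proof. ∎

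For a finite set $S$ of digits, write $\epsilon_S=\prod_{v\in S}\epsilon_v$. Let $w=\sum_S\hat w_S\epsilon_S$ be the Walsh expansion.

**Lemma 3.** *There is a family $\mathcal S$ of at most $e^{Ck}$ sets, each with $L(S)\le Ck$, such that $\sum_{S\notin\mathcal S}\hat w_S^2\le C/k^4$.*

*Proof.* Put $\theta_{vv'}=2^{(|v|+|v'|)/16}/\omega_{vv'}$ and $W(S)=\sum_{v,v'\in S}\theta_{vv'}$. By (1), $\sum_{S\ni v,v'}\hat w_S^2\le\omega_{vv'}^2$. In particular, $\hat w_S=0$ when $W(S)=\infty$. Summing over the remaining sets,

$$\sum_S\hat w_S^2\,W(S)\le\sum_{v,v'}2^{(|v|+|v'|)/16}\omega_{vv'}\le C.$$

So $\mathcal S=\{S:W(S)\le k^4\}$ satisfies the tail bound.

Let $S\in\mathcal S$ have $d\ge1$ elements, and let $\sigma$ range over its permutations. Two applications of the arithmetic-geometric mean inequality give

$$\frac1{d!}\sum_\sigma\prod_{v\in S}\theta_{v\sigma(v)}^{-1}\ge\prod_{v,v'\in S}\theta_{vv'}^{-1/d}\ge\Big(\frac{d^2}{k^4}\Big)^d.$$

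Each product on the left equals $2^{-L(S)/8}\prod_v\omega_{v\sigma(v)}$. Distinct pairs $(S,\sigma)$ give distinct sets $\{(v,\sigma(v))\}$ of $d$ ordered pairs. The sum of $\prod_v\omega_{v\sigma(v)}$ over all such $(S,\sigma)$ is therefore at most $(\sum\omega_{vv'})^d/d!\le C^d/d!$. Using $d^d\ge d!$,

$$\sum_{S\in\mathcal S}2^{L(S)/8}\le\sum_{d\ge0}\frac{(Ck^4)^d}{(d!)^4}\le e^{Ck}.$$

This bounds both $|\mathcal S|$ and every $L(S)$. ∎

### A.2 Proof of Theorem 1

**Lemma 4.** *There is $\eta\in(0,\frac12]$, depending only on $\pi$, with the following property. Let $|u|\le1$ and $|u_J|\le3$. For probability weights $g_J$, put*

$$B=\sum g_J(u_J-u),\qquad V=\sum g_J(u_J-u)^2.$$

*The divergence of $\sum g_J\pi(u_J,\cdot)$ from the target $\pi(u,\cdot)$ is at most $CV$. If all $|u_J-u|\le3\eta$, it is at most $C(B^2+V^2)$.*

*Proof.* The first bound follows from convexity, since the divergence within the family is at most quadratic on compact sets.

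For the second, let $R(y)$ be the ratio of the mixture to $\pi(u,y)$. Taylor's formula gives

$$|R-1|\le C(|B|+V)(1+y^2)e^{C\eta|y|},\qquad R\ge ce^{-C\eta|y|}.$$

The divergence is $E_u(R-1-\log R)\le E_u\{(R-1)^2/R\}$. For small $\eta$, the required exponential moment is bounded over $|u|\le1$ by Condition 1. ∎

*Localization.* Let $j=\lfloor(\ell-K)/s\rfloor$ and $\delta=2^{-j}$, so that $\delta\le4m^{-1/s}$. Use $js$ layers to cut $\Omega$ into cubes of side $\delta$. At least $K$ layers remain.

On a cube $x_0+\delta\Omega$, write

$$h(x)=h^0(x)+\delta^2w\big((x-x_0)/\delta\big),$$

where $h^0$ is the tangent plane at $x_0$. Then $|h^0|\le1$ on $\Omega$. Since $\sum_{i,i'}\|\partial_i\partial_{i'}h\|_\infty\le2$, we have $w\in\mathcal W$. The conditional law on a cube of positive mass satisfies Condition 2 after rescaling.

Take $k=\lfloor K/C_1\rfloor$, with $C_1$ large enough for the constructions below to fit in $K$ layers. Unused layers are filled by duplicating experts. If $k=0$, the expert $h^0$ alone has error at most $C\delta^4$, which suffices. Otherwise, we show that the three conditional errors on each cube are at most $C\delta^4/k$, $C\delta^4/k^2$ and $C\delta^4/k^4$.

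*Hard gates.* Read the digits in $H$ and use the expert $h^0+\delta^2w_0$. Lemmas 1 and 4 give divergence at most $C\delta^4/k$.

*Logistic gates.* Let $\tilde Z$ be $Z$ truncated to $[w_0-2\eta,w_0+2\eta]$. It has cost at most $Ck$, and $|\tilde Z|\le2$. By Lemma 1 and Markov's inequality, the set $G=\{|w-w_0|\le\eta\}$ has complement of probability at most $C/k^2$. On $G$,

$$|\tilde Z-w|\le\min\{3\eta,|Z-w|\},\qquad|\tilde Z-Z|\le(Z-w)^2/\eta.$$

Lemma 2 now shows that $\mathbb E(\tilde Z-w)$ and $\mathbb E(\tilde Z-w)^2$ have $L_2$ norms at most $C/k$ on $G$.

Replace $\mathbb E$ by the average over $2^k$ independent copies of $\tilde Z$. This adds at most $C2^{-k}$ to the expected squared norms. Fix copies for which both norms remain at most $C/k$.

The network selects one copy with $k$ fair coins, computes it, and uses the expert $h^0+\delta^2\tilde Z$. These experts are bounded. The second part of Lemma 4 on $G$, and the first part off $G$, give divergence at most $C\delta^4/k^2$.

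*The mean.* Toss $b=\lceil\log_2|\mathcal S|\rceil$ fair coins to select a set $S$ from Lemma 3. Read its digits and use the expert $h^0+\delta^22^b\hat w_S\epsilon_S$. For spare outcomes of the coins, use $h^0$. The weighted average of the experts is $h^0+\delta^2\sum_{S\in\mathcal S}\hat w_S\epsilon_S$, with squared error at most $C\delta^4/k^4$.

A fair coin is a logistic gate, and a hard split is an almost everywhere limit of logistic gates. With the experts fixed, the log density ratios are bounded by a multiple of $1+|y|$. Dominated convergence transfers the last two bounds to logistic networks. ∎

When $s\ge\ell$ there is no localization, and we may instead take $h^0=0$ and $w=h$. The experts are then constants. They lie in $[-2,2]$ for the KL bounds and in $[-m,m]$ for the mean.

### A.3 Proof of Theorem 2(a) and (b)

From now on $\kappa$ is uniform, except at the end of Section A.4. It suffices to prove each lower bound in one dimension $s$. In any larger dimension, use the same target, fix the extra coordinates and integrate over them.

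Take $s=8r$ and $h(x)=|x|^2/(5s)$, which lies in $W_2^\infty$.

**Lemma 5.** *Every hard or logistic network of structure $\Lambda$ satisfies*

$$\int\sum_Jg_J\min\{1,(h_J-h)^2\}\,dx\ge c/s.$$

*Proof.* Draw $X$ uniformly, and draw $J$ with probabilities $g_J(X)$. The density $p(t)=140t^3(1-t)^3$ is less than 3. So each coordinate can be generated by drawing from $p$ with probability $1/3$, and from a remainder density otherwise.

Condition on which coordinates were drawn from $p$, and on the values of the others. For large $m$, with probability at least $1/2$, there are $d\ge s/4=2r$ such coordinates. They have the log-concave density $e^{-U}$, where $U=-\sum\log p(x_i)$. Moreover, $E(|\nabla U|^2+\Delta U)\le Cd$.

The function $g_J$ depends only on the score differences along the path to $J$, hence on at most $r$ linear forms. Complete these to $r$ independent forms. Condition also on $J$ and on the values of these forms, and write $E'$ for the resulting expectation. The free coordinates now have density proportional to $e^{-U}$ on an affine subspace of dimension $d'=d-r\ge d/2$. By Markov's inequality, with probability at least $1/2$,

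$$E'(|\nabla U|^2+\Delta U)\le Cd.$$

We work on this event.

Put $z=x-E'X$ and $Q=z\cdot\nabla U-d'$. The vector field $z$ is parallel to the subspace, and $|z_i|\le1$. Integration by parts gives

$$E'[QF]=E'[z\cdot\nabla F]$$

for every polynomial $F$, and for $F=z\cdot\nabla U$. There is no boundary term, because in these cases $Fe^{-U}$ is a polynomial vanishing on the boundary of the cube. We apply the identity three times.

1. With $F=1$, it gives $E'[z\cdot\nabla U]=d'$. By Cauchy-Schwarz, $E'|z|^2\ge cd$.
2. With $F=z\cdot\nabla U$, it gives $E'Q^2=d'+E'[z^T\nabla^2U\,z]\le d'+E'\Delta U\le Cd$, since $\nabla^2U$ is diagonal and nonnegative.
3. With $F=h-h_J$, the affine part drops out because $E'z=0$. This leaves $E'[QF]=2E'|z|^2/(5s)\ge c$.

Hence $E'(h-h_J)^2\ge c/s$.

Under any log-concave law, polynomials of degree at most two satisfy $EF^4\le C(EF^2)^2$ with an absolute constant [Carbery and Wright (2001)]. The Paley-Zygmund inequality then gives $E'\min\{1,(h-h_J)^2\}\ge c/s$. Average over the conditioning. ∎

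For $|u|\le1$, the divergence of $\pi(u',\cdot)$ from the target $\pi(u,\cdot)$ is at least $c\min\{1,(u'-u)^2\}$. Indeed, it is locally quadratic and increases as $u'$ moves away from $u$. Hard gates use one expert at each $x$, so Lemma 5 proves (a).

For (b) we need a quantitative form of the overdispersion of exponential family mixtures [compare Shaked (1980)].

**Lemma 6.** *Under Condition 3, for each $|u|\le1$ there is a function $\tau$ with $|\tau|\le C$, $E_u\tau=0$, and*

$$E_{u'}\tau\ge c\min\{1,(u'-u)^2\}\quad\text{for all }u'\in\mathbb R.$$

*Proof.* Fix $y_1<y_2$ so that $(-\infty,y_1)$, $[y_1,y_2]$ and $(y_2,\infty)$ all have positive mass. Let $\tau$ take the values $\tau_1,-1,\tau_3$ on these intervals, chosen so that $E_u\tau=E_uY\tau=0$. The three conditional means are strictly ordered. Hence $\tau_1$ and $\tau_3$ are positive and continuous in $u$.

By symmetry, suppose $\theta=\vartheta(u')-\vartheta(u)>0$, and translate so that $y_2=0$. Let $l$ be the affine function agreeing with $e^{\theta y}$ at $y_1$ and $0$. By convexity, $\tau(y)\{e^{\theta y}-l(y)\}\ge0$ everywhere, and $l(y)\le1+\theta y$ for $y>0$. Therefore

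$$E_u[\tau e^{\theta Y}]\ge\tau_3A,\qquad A=E_u[(e^{\theta Y}-1-\theta Y)\mathbf 1_{Y>0}]\ge c\theta^2.$$

Since $e^t\ge2t$, we also have $E_ue^{\theta Y}\le2(1+A)$. Thus

$$E_{u'}\tau=\frac{E_u[\tau e^{\theta Y}]}{E_ue^{\theta Y}}\ge c\min\{1,\theta^2\}.$$

Finally, $\theta\ge c\min\{1,|u'-u|\}$. ∎

Pinsker's inequality and Lemma 6 show that the divergence at $x$ is at least $c\,(\sum_Jg_J\min\{1,(h_J-h)^2\})^2$. Jensen's inequality and Lemma 5 prove (b). ∎

### A.4 Proof of Theorem 2(c)

Put $z=x-(\frac12,\dots,\frac12)$. The Gilbert-Varshamov bound for linear codes gives a subgroup $\mathcal C$ of $\{-1,1\}^s$ with Hamming distances at least $s/4$ and size $M\ge2^{s/6}$. Define

$$\Phi(z)=\log\sum_{\nu\in\mathcal C}e^{32\,\nu\cdot z},\qquad G_\nu(z)=e^{32\,\nu\cdot z-\Phi(z)}.$$

Since $|\partial_i\Phi|\le32$, we have $\int\Delta\Phi\le64s$. On the other hand,

$$\Delta\Phi=\frac{32^2}2\sum_{\nu,\nu'}G_\nu G_{\nu'}|\nu-\nu'|^2\ge512\,s\,(1-\max_\nu G_\nu).$$

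Thus $\int(1-\max_\nu G_\nu)\le1/8$. The disjoint sets $R_\nu=\{G_\nu\ge3/4\}$ therefore have total volume at least $1/2$. They are the images of $R_{\mathbf 1}$ under the coordinatewise reflections $z\mapsto\nu\circ z$.

For signs $\xi_\nu$, put

$$h_\xi=\gamma s^{-2}\sum_\nu\xi_\nu G_\nu.\tag{7}$$

Each derivative of $\sum\xi_\nu G_\nu$ of order at most two is bounded by an absolute constant. So $h_\xi\in W_2^\infty$ for a small absolute $\gamma$. On $R_\nu$ we have $\xi_\nu h_\xi\ge\gamma/(2s^2)$.

We use the following bound of Karpinski and Macintyre (1997); see Anthony and Bartlett (1999, Theorem 8.14). Classifiers with $p$ real parameters, computed by $t$ arithmetic operations, exponentials and comparisons, have VC dimension at most $Ct^2p^2$. For the signs of $\mu=\sum g_Jh_J$, this gives VC dimension at most $C(ms)^4$.

Take $s=\lceil C_0\log m\rceil$, with $C_0$ such that $M\ge m^5$. For large $m$, Sauer's lemma leaves at most $\frac12e^{M/8}$ sign patterns on any $M$ points.

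Now draw $\xi$ uniformly and fix $z\in R_{\mathbf 1}$. By Hoeffding's inequality and a union bound, with probability at least $1/2$, every network has the wrong sign at $M/4$ or more of the points $\nu\circ z$. Consequently,

$$E_\xi\inf_\mu\|\mu-h_\xi\|_2^2\ge\int_{R_{\mathbf 1}}E_\xi\inf_\mu\sum_\nu(\mu-h_\xi)^2(\nu\circ z)\,dz\ge\frac{\gamma^2}{64s^4}.$$

Some $\xi$ achieves this bound, which proves (c). ∎

For Remark (ii), take a smooth $\phi$ equal to 0 on $(-\infty,3/4]$ and to 1 on $[7/8,\infty)$. No two of the functions $\phi(2\nu\cdot z/s)$ are nonzero at the same point, because $2(\nu+\nu')\cdot z/s\le3/2$ for $\nu\ne\nu'$. Their first and second partial derivatives are $O(1/s)$ and $O(1/s^2)$. Hence $\gamma\sum\xi_\nu\phi(2\nu\cdot z/s)$ lies in $W_2^\infty$ for a small absolute $\gamma$. Let $\kappa$ be uniform on the union of the sets $\{2\nu\cdot z/s\ge7/8\}$. The same counting argument, now with margin $\gamma$, gives $\mathcal E_{\rm mean}\ge c$.

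### A.5 Proof of Theorem 3

Put

$$d=\lceil5\log r\rceil,\qquad s=\lceil e^4(2d+\log m)\rceil.$$

Then $s\asymp\log m$, $s\le Cr$ and $m\le2^s$. Let $p$ be an even integer with $\max\{4,\log_2s\}\le p\le C\log s$.

Write $\zeta_j=e^{2\pi\mathrm ix_j}$ and $\zeta_S=\prod_{j\in S}\zeta_j$. Take independent fair signs $\xi_S$, indexed by the $d$-subsets of $\{1,\dots,s\}$. For each $I\subset\{1,\dots,s\}$, define

$$F_I=\binom sd^{-1/2}\sum_{S\supset I}\xi_S\zeta_{S\setminus I},\qquad R=\operatorname{Re}F_\emptyset.$$

Then $\int R=0$ and $\int R^2=1/2$. We first show that networks are nearly orthogonal to $R$. We then construct a target that is not.

*Step 1: Polytopes.* We claim that, with probability at least $3/4$,

$$\Big|\int_PR\Big|\le s^{-3}\Big(|P|+\frac1m\Big)\tag{8}$$

for every intersection $P$ of $\Omega$ with at most $r+1$ half-spaces. Here $|P|$ is the volume.

Bonami's inequality states that a multilinear polynomial $F$ of degree $d$ in fair signs satisfies $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ for $q\ge2$ [O'Donnell (2014), Chapter 9]. It extends to the $\zeta_j$ on multiplying them by independent signs and conditioning. Take $q=2+(\log m)/d$, so that $m^{1/q}\le e^d$. Duality and Hölder's inequality give

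$$\Big(\sum_S\Big|\int_P\zeta_S\Big|^2\Big)^{1/2}\le q^{d/2}|P|^{1-1/q}\le q^{d/2}e^d\Big(|P|+\frac1m\Big).$$

Also $\binom sd\ge(s/d)^d$ and $e^2qd/s\le e^{-2}$. So, for fixed $P$, the Rademacher sum $\int_PR$ has standard deviation at most $r^{-5}(|P|+1/m)$.

Half-spaces have $\varepsilon$-nets, for the volume of the symmetric difference, of logarithmic size at most $Cs\log(1/\varepsilon)$ when $\varepsilon\le1/2$ [Haussler (1995)]. Our polytopes therefore have an $8^{-s}$-net of logarithmic size at most $Crs^2$. By Hoeffding's inequality, with probability at least $3/4$, every member of this net satisfies

$$\Big|\int_PR\Big|\le Cs\,r^{-9/2}\Big(|P|+\frac1m\Big)\le Cs^{-7/2}\Big(|P|+\frac1m\Big).$$

Since $|R|\le2^s$, passing from the net to an arbitrary $P$ changes the integral by at most $4^{-s}$. This proves (8) for large $m$.

*Step 2: Networks.* Let $\chi:\mathbb R\to[0,1]$ be continuous and nondecreasing. A logistic gate is a hard gate applied after adding independent Gumbel variables to its scores. Also, $\chi(h_J)$ is an average of indicators of half-spaces. Hence $g_J\chi(h_J)$ is an average of indicators of the polytopes in Step 1. Summing (8) over the $m$ leaves gives

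$$\Big|\int R\sum_Jg_J\chi(h_J)\Big|\le2s^{-3}.\tag{9}$$

*Step 3: The target.* Put $\beta=2\sqrt{d/s}$. Let $u(x)$ be the vector whose entries are $1$ and the numbers $\beta^{-|I|}F_I(x)$, for all $I$. Let $N(x)$ be its $\ell_p$ norm, so that $N\ge\max\{1,|R|\}$.

Khintchine's inequality gives $E_\xi|F_I(x)|^p\le p^{p/2}(d/s)^{p|I|/2}$. Therefore

$$E_\xi N^p\le1+p^{p/2}(1+2^{-p})^s\le4p^{p/2}.$$

With probability at least $3/4$ we have $\int N^p\le16p^{p/2}$, and hence $\|N\|_3\le2\sqrt p$. Fix signs for which both this and (8) hold.

We have $\partial_jF_I=2\pi\mathrm i\,\zeta_jF_{I\cup\{j\}}$ if $j\notin I$, and $\partial_jF_I=0$ otherwise. It follows that, in $\ell_p$ norm,

- $\partial_ju$ and $\partial_j^2u$ are at most $C\beta N$;
- $\partial_j\partial_{j'}u$ is at most $C\beta^2N$ for $j\ne j'$.

The $\ell_p$ norm has first derivative of norm one, and second derivative at $u$ of norm at most $Cp/N$. So $G=R/N$ satisfies

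$$|G|\le1,\quad|\partial_jG|\le C\beta,\quad|\partial_j^2G|\le C(\beta+p\beta^2),\quad|\partial_j\partial_{j'}G|\le Cp\beta^2.$$

Summed over all derivatives, these bounds total at most $Cpsd$. Thus $h=\gamma G/(psd)$ lies in $W_2^\infty$ for a small absolute $\gamma$. By Cauchy-Schwarz,

$$\frac14=\Big(\int R^2\Big)^2\le\int\frac{R^2}N\int R^2N\le8p^{3/2}\int RG.$$

Suppose that $\chi'\ge c$ on $[-1,1]$. Since $h$ and $R$ have the same sign,

$$\int R\,\chi(h)=\int R\,\{\chi(h)-\chi(0)\}\ge\frac c{p^{5/2}sd}.$$

As $d\le s$, this is much larger than the bound in (9). Hence every network satisfies

$$\Big\|\sum_Jg_J\chi(h_J)-\chi(h)\Big\|_2^2\ge\frac c{p^5s^2d^2}.$$

For the KL bound, take $\chi(u)=E_u\mathbf 1_{Y>y_0}$, with $y_0$ chosen so that this probability lies strictly between 0 and 1. Then $\chi'>0$, and Pinsker's inequality applies. For bounded experts, take $\psi$ on $[-3,3]$, extend it by constants, and rescale it into $[0,1]$. ∎

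### A.6 Proof of Theorem 4

We recall the standard bound for maximum likelihood over a finite set $\mathcal F$ [compare Barron and Cover (1991)]:

$$E\int\big(\hat f^{1/2}-\varphi^{1/2}\big)^2\,d\kappa\,d\lambda\le\min_{f\in\mathcal F}\mathrm{KL}(f,\varphi)+\frac{2\log|\mathcal F|}n.\tag{10}$$

To verify it, put $A(f)=\int\sqrt{f\varphi}$. For each fixed $f$, the variable $A(f)^{-n}\prod_i(f/\varphi)^{1/2}(X_i,Y_i)$ has mean one. At $f=\hat f$, its mean is therefore at most $|\mathcal F|$. Now apply Jensen's inequality, the maximality of $\hat f$, and $-\log A\ge1-A$.

Both sets in Section 2.3 have logarithmic size at most $Cm_n\log(sn)\le Cn^{3/4}$. Up to rounding, they contain the networks described after the proof of Theorem 1. Rounding the experts changes either error by at most $C/n$.

For bounded experts, the response has uniformly bounded second moments. By Cauchy-Schwarz, the MSE is then at most $C$ times the left side of (10). This proves the upper bound in (a). The lower bound in (a) is Theorem 3 for the binary structure with $\lfloor\log_2n\rfloor$ layers, which contains all smaller binary networks.

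For the upper bound in (b), apply (10) to the densities $N(\mu(x),1)$, where $\mu$ ranges over the truncated functions in Section 2.3. Maximum likelihood is then least squares. Both the Hellinger and the KL terms are comparable to $\|\mu-h\|_2^2$, and truncation does not increase this error. The third bound of Theorem 1 applies.

For the lower bound in (b), use the targets (7) in dimension $s_0=\lceil6\log_2n\rceil$, so that $M\ge n$. By symmetry, $\int G_\nu^2\le\int G_\nu=1/M$. Changing one sign therefore gives a KL divergence of at most $Cn/(Ms_0^4)=o(1)$ between the two laws of the sample.

On $R_\nu$, the mean $\psi(h_\xi)$ lies at least $c/s_0^2$ above or below $\psi(0)$, according to $\xi_\nu$. These $M$ sets have equal volumes, with total at least $1/2$. Assouad's lemma [Tsybakov (2009), Theorem 2.12] shows that any estimator of the signs errs on a fixed fraction of them on average. Hence every estimator of the mean has worst-case MSE at least $c/s_0^4$. ∎
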